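# Sharp Edit Thresholds for Spectral Cropping on Image Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral crop of Ghose, Zhang, Hao and Coates (2023) thresholds the second and third Laplacian eigenvectors of a graph. It is motivated by the fact that, on a grid, it is the ordinary image crop. We determine how many edge edits this fact survives. We use the unnormalized Laplacian of a grid with $n\to\infty$ rows and limiting aspect ratio $\alpha\in(1,2)$, and require deletions to leave the grid connected. For deletions, the sharp threshold is $3(n/\pi)^{2/3}$. Below it, every spectral crop is an image crop up to a vanishing fraction of pixels, even after $o(\log n)$ arbitrary insertions. Above it, the vertical axis can be lost. Insertions are far more damaging: $O(\log n)$ of them can move the two eigenvectors close to any fixed pair of orthonormal, mean-zero, Riemann integrable functions, with a constant depending on the target and the accuracy. We also find the exact leading constants for two ways of losing an axis by insertion.

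## 1 Introduction

Cropping is a standard augmentation in contrastive learning on images. Ghose et al. (2023) transfer it to graphs by treating two Laplacian eigenvectors as coordinates. They show that these eigenvectors recover the axes of a grid whose aspect ratio lies strictly between 1 and 2. Their supplement asks whether the coordinates remain meaningful on imperfect grids, and tests this on subgraphs of MNIST and CIFAR-10 images.

Their perturbation tool, the theorem of Davis and Kahan (1970), cannot answer this question. A single edit changes the Laplacian by a matrix of norm 2, while the relevant eigengaps have order $n^{-2}$. We answer the question in the worst case, with matching guarantees and counterexamples.

**Contributions.** Our results are asymptotic, use the unnormalized Laplacian, and assume that deletions preserve connectivity. *First*, we extend the link between spectral and image cropping to $(1-\varepsilon)\,3(n/\pi)^{2/3}$ deletions together with $o(\log n)$ insertions, and show that the deletion constant is optimal. *Second*, we show that $O(\log n)$ insertions can make the central crop approximate any fixed Jordan measurable shape of feasible area. *Third*, we compute how many insertions it takes to remove the long axis from the Fiedler vector, and how many to remove the short axis from both coordinates.

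## 2 Related Work

**Failures of spectral embeddings.** Goldberg et al. (2008) show that spectral embeddings of elongated grids collapse to curves. Balasubramanian and Schwartz (2002) point out the sensitivity of Isomap to shortcut edges. Guattery and Miller (1998) construct graphs with poor Fiedler cuts, and Zhang and Rohe (2018) study spurious eigenvectors caused by dangling sets. Pineda Montoya et al. (2026) study Fiedler vectors of reweighted triangulated grids. Ghosh and Boyd (2006) give a heuristic for inserting edges to raise the algebraic connectivity.

**Rooms and passages.** A small room attached through a thin passage creates a low Neumann eigenvalue (Courant and Hilbert, 1953). Our deletion example is a discrete version of this. A similar balance between volume and length governs the maximum hitting time of a graph (Brightwell and Winkler, 1990). Truncating a function to handle a small set of discontinuities goes back to De Giorgi et al. (1989).

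**Homogenization.** The logarithmic capacity of small planar holes underlies the work of Rauch and Taylor (1975) and Cioranescu and Murat (1982). Many thin handles can produce a nonlocal limit operator (Khrabustovskyi, 2009), and three-dimensional composites realize very general nonlocal energies (Camar-Eddine and Seppecher, 2002). Our Lemma 6 is a lattice result of this type. The flat-topped test function behind Theorem 3 comes from eigenvalue optimization over potentials of given mass (Egnell, 1987).

**Positioning our work.** These works supply mechanisms by which eigenvectors change. We determine how many unweighted edits the mechanisms need on a grid, and prove that no arrangement of edits does better. The main new ingredient is Lemma 3, a sharp Poincaré inequality for arbitrary connected subgraphs with a given number of missing edges. We know of no earlier determination of these thresholds.

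## 3 Spectral Cropping on Edited Grids

Let $\Gamma=P_a\times P_n$ be the grid with $a$ columns, $n$ rows and $N=an$ pixels $(i,j)$. Throughout, $n\to\infty$, $a/n\to\alpha\in(1,2)$, and logarithms are natural.

An **$(m_-,m_+)$-edit** is a graph $G$ formed in two steps. We delete at most $m_-$ edges of $\Gamma$, leaving a connected spanning subgraph. We then insert at most $m_+$ edges between arbitrary pixels. Connectivity must be assumed, since two deletions can isolate a corner.

Let $L_G$ be the unnormalized Laplacian, with eigenvalues $\lambda_1(G)\le\lambda_2(G)\le\cdots$ and orthonormal eigenvectors $\psi_1,\psi_2,\dots$. For $\Gamma$ itself, the first three unit eigenvectors are the constant $\varphi_1$ and

$$\varphi_2(i,j)\propto\cos\frac{\pi(i-1/2)}{a},\qquad \varphi_3(i,j)\propto\cos\frac{\pi(j-1/2)}{n}.$$

A **crop** is a set $\{v:x_{\min}\le\psi_2(v)\le x_{\max},\ y_{\min}\le\psi_3(v)\le y_{\max}\}$. Crops of $\Gamma$ are rectangles. The **central crop**, one of the percentile settings of Ghose et al., keeps the pixels that rank in the middle 60% for both eigenvectors. We break ties arbitrarily.

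A *column function* depends only on $i$, and a *row function* depends only on $j$.

## 4 Edit Thresholds for the Spectral Crop

All proofs are in the Supplementary Materials.

### 4.1 Deleting edges

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and let $m^*=3(n/\pi)^{2/3}$.*

*(i) For every sequence of edits with $m_-\le(1-\varepsilon)m^*$ and $m_+=o(\log n)$, suitable signs give $\|\psi_k-\varphi_k\|\to0$ for $k=2,3$. Uniformly over thresholds, the crops of $G$ and $\Gamma$ differ in $o(N)$ pixels.*

*(ii) There are $\delta>0$ and, for all large $n$, an edit with $m_-\le(1+\varepsilon)m^*$ and $m_+=0$ with the following property. Each of $\psi_2,\psi_3$ has a superlevel set that differs from every union of rows in at least $\delta N$ pixels.*

The example in (ii) walls off an $s\times s$ corner room, reached through a corridor of length $s$. This costs about $3s$ deletions and creates a mode of energy about $s^{-3}$, which displaces the vertical axis once $s^{-3}<\pi^2/n^2$. Part (i) says that no maze or system of several rooms is asymptotically cheaper.

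### 4.2 Inserting edges

For a function $f$ on $[0,1]^2$, put $f_n(i,j)=N^{-1/2}f\big(\frac{i-1/2}{a},\frac{j-1/2}{n}\big)$.

**Theorem 2.** *Fix $\varepsilon>0$.*

*(i) Let $f,g$ be Riemann integrable, with $1,f,g$ orthonormal in $L^2([0,1]^2)$. There is $C=C(\alpha,f,g,\varepsilon)$ such that, for all large $n$, inserting some matching of at most $C\log n$ edges gives $\|\psi_2-f_n\|\le\varepsilon$ and $\|\psi_3-g_n\|\le\varepsilon$, for suitable signs.*

*(ii) Let $D\subset[0,1]^2$ be Jordan measurable, with area in $[1/5,3/5]$. There is $C=C(\alpha,D,\varepsilon)$ such that, for all large $n$, inserting some matching of at most $C\log n$ edges makes the central crop agree with $D$ on all but $\varepsilon N$ pixels.*

The area restriction is unavoidable, since the central crop intersects two sets of density $3/5$. The order $\log n$ is optimal too: by Theorem 1, $o(\log n)$ insertions leave the coordinates asymptotically unchanged.

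### 4.3 The cost of removing an axis

**Theorem 3.** *Fix $c>0$ and let*

$$c_1=\frac{\pi}{4}(\alpha-1),\qquad c_2=\pi\Big(\frac1\alpha-\frac12\Big).$$

*Call an edit admissible if $m_+\le c\log n$ and $m_-=o(n^{2/3})$. The following hold for large $n$.*

*(i) If $c<c_1$, then $|\langle\psi_2,\varphi_2\rangle|$ is bounded away from zero over admissible edits. If $c>c_1$, inserting some matching of at most $c\log n$ edges gives $\psi_2=\pm\varphi_3$ exactly.*

*(ii) If $c<c_2$, the larger of the distances of $\psi_2,\psi_3$ from the column functions is bounded away from zero over admissible edits. If $c>c_2$, inserting some matching of at most $c\log n$ edges makes both exactly column functions, so every crop is a union of whole columns.*

The constant $c_1$ vanishes at $\alpha=1$, and $c_2$ vanishes at $\alpha=2$. They measure, in edges, how far a grid is from each end of the aspect-ratio window of Ghose et al.

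## 5 Conclusion

On grids with aspect ratio in $(1,2)$, the link between spectral and image cropping survives connectivity-preserving deletions up to the sharp threshold $3(n/\pi)^{2/3}$. Logarithmically many insertions can destroy it.

**Limitations.** The results are worst-case and asymptotic, and we do not estimate the image size at which the constants become accurate. We treat the unnormalized Laplacian, for which Ghose et al. derive the grid correspondence. We make no claim about the normalized Laplacian used in their encoder, or about downstream accuracy.

---

# Supplementary Materials

**Contents.** Section A collects basic tools. Section B proves Theorem 1. Section C proves Theorems 2 and 3.

## A Preliminaries

Write $\ell=\log n$. Let $df$ be the difference of $f$ across an edge, and let $\mathcal E_G(f)=\sum(df)^2=\langle f,L_Gf\rangle$. Unmarked norms are Euclidean or operator norms. Constants may depend on fixed parameters, but never on $n$ or on the edit.

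The path Laplacian $L_a$ has eigenvalues $2-2\cos(\pi k/a)$ and unit eigenvectors $e_k(i)\propto\cos(\pi k(i-1/2)/a)$, for $0\le k<a$. Since $L_\Gamma=L_a\otimes I+I\otimes L_n$, its eigenvalues satisfy $n^2\lambda_{kl}\asymp k^2+l^2$. Its product eigenvectors have entries of size at most $2/\sqrt N$.

For $U$ with $|U|\le n^2/9$, the edge boundary satisfies

$$|\partial_\Gamma U|\ge2\sqrt{|U|},\qquad\text{and}\qquad|\partial_\Gamma U|\ge 8n/9\ \text{ if $U$ contains a full row or column.}\tag{1}$$

If $U$ contains no full line, each row and column it meets contributes a boundary edge. If it contains a full line, at least $8n/9$ perpendicular lines contribute one. This proves (1).

**Lemma 1.** *Let $S,S'$ be symmetric, with the four lowest eigenvalues of $S$ separated by gaps of at least $\gamma$. Suppose $S'\succeq S-\delta I$ and $\lambda_k(S')\le\lambda_k(S)+\delta$ for $k\le3$. Then their first three unit eigenvectors agree, up to sign, within $O(\sqrt{\delta/\gamma})$.*

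**Proof.** For $k\le3$, let $P_k,P_k'$ project onto the first $k$ eigenvectors of $S,S'$. Then

$$\sum_{i\le k}\lambda_i(S)+\gamma(k-\operatorname{tr}P_kP'_k)\le\operatorname{tr}SP_k'\le\sum_{i\le k}\lambda_i(S)+2k\delta.$$

Hence $\|P_k-P_k'\|_F^2\le4k\delta/\gamma$. Subtract consecutive projections. ∎

Put $R=n/\ell$ and $\beta_x(v)=\big(1-\log(1+|v-x|)/\log R\big)_+$. This bump equals 1 at $x$ and vanishes outside radius $R$. Summing squared gradients over $\mathbb Z^2$ gives

$$\mathcal E_\Gamma(\beta_x)\le\frac{2\pi\log R+O(1)}{\log^2R}=\frac{2\pi+o(1)}{\ell}.\tag{2}$$

**Lemma 2.** *Let $G$ be an edit with $m_+=O(\ell)$. Let $\beta$ be the maximum of $\beta_x$ over endpoints of inserted edges, or zero if there are none. Suppose $|u|\le M=O(1)$ and $|du|=O(1/n)$ on $\Gamma$. Then $\tilde u=(1-\beta)u$ satisfies*

$$\|\tilde u-u\|=o(n),\qquad \mathcal E_G(\tilde u)\le\mathcal E_\Gamma(u)+4\pi M^2m_+/\ell+o(1).$$

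**Proof.** The support of $\beta$ has $O(\ell R^2)=o(n^2)$ pixels, which gives the first claim. Since $\tilde u$ vanishes on inserted edges, $\mathcal E_G(\tilde u)\le\mathcal E_\Gamma(\tilde u)$. Now square and sum $|d\tilde u|\le|du|+M|d\beta|$. By (2), $\mathcal E_\Gamma(\beta)\le\sum_x\mathcal E_\Gamma(\beta_x)\le4\pi m_+/\ell+o(1)$. The cross term is $o(1)$ by Cauchy–Schwarz, because $u$ has energy $o(1)$ on the edges where $d\beta\ne0$. ∎

## B Proofs for deletions

In B.1 and B.2, fix $\kappa>0$ and set $m=\kappa n^{2/3}$ and $\Lambda=27/m^3$. Let $H$ be any connected spanning subgraph of $\Gamma$ missing at most $m$ edges.

### B.1 A sharp Poincaré inequality

The idea is that $m$ deletions add about $2m$ to the boundary length of the relevant faces. Rooms of total area $V$ use $4\sqrt V$ of this length. A corridor has two sides, so its resistance is at most about $m-2\sqrt V$.

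**Lemma 3.** *If $h\ge0$ is supported on $o(N)$ pixels, then $\|h\|^2\le(1+o(1))\frac{m^3}{27}\mathcal E_H(h)$.*

**Proof.** Normalize $\mathcal E_H(h)=1$.

**Step 1: reducing the support.** Let $t^*$ be the least $t\ge0$ with $|\{h>t\}|\le m^2$. For $0\le t<t^*$, (1) gives

$$|\partial_H\{h>t\}|\ge2|\{h>t\}|^{1/2}-m\ge|\{h>t\}|^{1/2}.$$

Therefore

$$\|\min(h,t^*)\|\le\int_0^{t^*}|\{h>t\}|^{1/2}dt\le\sum_H|dh|\le2|\operatorname{supp}h|^{1/2}=o(m^{3/2}).$$

It suffices to bound $u=(h-t^*)_+$, which has energy at most 1 and support of size at most $m^2$. With $k(t)=|\partial_H\{u>t\}|$, Cauchy–Schwarz gives

$$\int_0^\infty k(t)\,dt=\sum_H|du|\le2m.\tag{3}$$

**Step 2: $\max u\le\sqrt{8m}$.** Take a path in $\Gamma$ of length at most $2m$ from a maximizer of $u$ to a zero of $u$. Let $W$ consist of the edges of $H$ that lie on this path or share a unit square with a deleted edge. Then $|W|\le8m$.

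For $0<t<\max u$, the path contains an edge $e$ of $\partial_\Gamma\{u>t\}$. Suppose $e$ is deleted, and take a minimal cut of $\Gamma$ that contains $e$ and lies in this boundary. It is a cycle in the planar dual, so its edges can be listed with consecutive ones sharing a unit square. It contains an edge of $H$, since $H$ is connected. Hence it contains an edge of $W$.

Thus $W$ crosses every such level, and $\max u\le\sum_W|du|\le\sqrt{8m}$.

**Step 3: slabs and faces.** Fix a small $\eta>0$ and let $\Delta=\eta^2\sqrt m$. By (3), we can choose $t_j\in[j\Delta,(j+1)\Delta)$ for $j\ge0$ with $\sum_jk(t_j)\le2m/\Delta=o(m)$. Define the slabs

$$U_0=\{u\le t_0\},\qquad U_j=\{t_{j-1}<u\le t_j\}\quad(j\ge1).$$

Only $o(m)$ edges of $H$ join different slabs. As $H$ is connected, the graphs $H[U_j]$ have $o(m)$ components in total.

Each edge of the plane graph $H$ has two *sides*, and the sides belonging to a face form a closed walk. Each deletion merges two distinct faces and removes two sides. By induction, a bounded face containing $e$ deleted edges has $2e+4$ sides. The outer face, if it contains $e$ deleted edges, has $2a+2n-4+2e$.

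Let $\mathcal F$ consist of the outer face, the faces containing at least $m^{1/4}$ deleted edges, and the faces incident to an edge between slabs. Then $|\mathcal F|=o(m)$, so

$$\text{the faces in }\mathcal F\text{ have at most }2a+2n+2m+o(m)\text{ sides.}\tag{4}$$

**Step 4: sides used by slabs.** Suppose $U_j$ meets $p$ columns and $q$ rows, and $H[U_j]$ has $r$ components. Its edges cross at least $p-r$ of the gaps between consecutive columns.

In each such gap, take the upper side of the highest edge of $H[U_j]$. Moving straight up from it, we either leave the grid or first meet an edge of $H$ not contained in $U_j$. So this side belongs to the outer face, or to a face whose boundary walk leaves $U_j$. In both cases the face is in $\mathcal F$.

The same holds for the lower side of the lowest edge, and likewise for gaps between rows. Hence edges inside $U_j$ supply at least $2(p+q)-4r\ge4\sqrt{|U_j|}-4r$ of the sides in (4).

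The complement of $U_0$ has at most $m^2$ pixels and $O(m)$ boundary edges in $\Gamma$. By (1), it contains no full line. So $U_0$ meets every row and column, and supplies $2a+2n-o(m)$ sides. It follows that $\sum_{j\ge1}\sqrt{|U_j|}\le m$ for large $n$.

Call $U_j$, $j\ge1$, *heavy* if $|U_j|\ge\eta^2m^2$. There are at most $1/\eta$ heavy slabs, and the other slabs with $j\ge1$ contain at most $\eta m^2$ pixels. By Step 2 and $t_0<\Delta$, all pixels outside heavy slabs contribute $O(\eta)m^3$ to $\|u\|^2$.

We may therefore assume that a heavy slab exists. Let $V$ be the total size of the heavy slabs. Let $\mathcal D$ be the set of sides in (4) whose edge lies neither inside $U_0$ nor inside a heavy slab. By subadditivity of the square root,

$$|\mathcal D|\le2m-4\sqrt V+o(m).\tag{5}$$

**Step 5: the corridor.** Let $\tau=t_j$ for the highest heavy slab $U_j$. From $(0,\tau)$ discard three kinds of levels:

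- those below $t_0$;
- those in $[t_{j-1},t_j]$ for a heavy $U_j$;
- those with $k(t)\ge\eta m^{3/4}/2$.

By (3), the discarded measure is at most $\Delta+2\Delta/\eta+4m^{1/4}/\eta\le4\eta\sqrt m$ for large $n$.

At a remaining level $t$, the set $\{u>t\}$ contains a heavy slab. By (1), it has at least $2\eta m$ boundary edges in $\Gamma$. Each deleted boundary edge lies in a face whose walk crosses level $t$, and there are at most $2k(t)$ such faces. If none of them were in $\mathcal F$, the boundary would have at most $k(t)(1+2m^{1/4})<2\eta m$ edges.

So the closed walk of some face in $\mathcal F$ crosses level $t$, and it does so at least twice. The crossing sides lie in $\mathcal D$. Integrating over $t$, and using that an edge has only two sides,

$$2(\tau-4\eta\sqrt m)\le\sum_{\mathcal D}|du|\le\sqrt{2|\mathcal D|}.$$

By (5), $\tau^2\le m-2\sqrt V+O(\eta)m$. Since $V\le m^2$,

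$$\|u\|^2\le V(m-2\sqrt V)+O(\eta)m^3\le\frac{m^3}{27}+O(\eta)m^3.$$

The last step maximizes $x^2(m-2x)$ over $x\ge0$, at $x=m/3$. The constants in $O(\eta)$ are absolute, and $\eta$ is arbitrary. ∎

### B.2 A lower bound on the edited Laplacian

Let $L_\Gamma\wedge\Lambda$ denote $L_\Gamma$ with its eigenvalues capped at $\Lambda$.

**Lemma 4.** *$L_H\succeq L_\Gamma\wedge\Lambda-o(n^{-2})I$.*

**Proof.** Let $\|f\|^2=N$. Summing over powers of two $T\in[n^{1/20},n^{1/10}]$ gives $\sum_TT^2|\{|f|>T\}|\le4N/3$. Choose $T$ with $T^2|\{|f|>T\}|=O(N/\ell)$. Let $g$ be $f$ clipped to $[-T,T]$, and let $h=f-g$. By Cauchy–Schwarz,

$$\|h\|_1\le T\|h\|_1=\langle g,h\rangle=o(N).\tag{6}$$

Since $dg\,dh\ge0$ on every edge, $\mathcal E_H(f)\ge\mathcal E_H(g)+\mathcal E_H(h)$. Lemma 3 applied to $|h|$ gives $\mathcal E_H(h)\ge\Lambda\|h\|^2-o(1)$.

On a row or column with no deleted edge, the energy of $g$ dominates the form of the capped path Laplacian. On the at most $m$ other lines, that form totals at most $m\Lambda aT^2=o(1)$. As $\min(x,\Lambda)+\min(y,\Lambda)\ge\min(x+y,\Lambda)$ for $x,y\ge0$,

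$$\mathcal E_H(g)\ge\langle g,(L_\Gamma\wedge\Lambda)g\rangle-o(1).$$

Write $L_\Gamma\wedge\Lambda=\Lambda I-Q$. The matrix $Q$ has norm $O(n^{-2})$ and involves $O(1)$ product eigenvectors. By (6), each has inner product $o(\sqrt N)$ with $h$. Hence $\langle g,Qg\rangle=\langle f,Qf\rangle+o(1)$. Also $\|g\|^2+\|h\|^2=N-o(N)$ by (6). Adding the two energy bounds gives $\mathcal E_H(f)\ge\langle f,(\Lambda I-Q)f\rangle-o(1)$. ∎

### B.3 Proof of Theorem 1(i)

Take $\kappa=3(1-\varepsilon)\pi^{-2/3}$, so that $n^2\Lambda=\pi^2(1-\varepsilon)^{-3}>\pi^2$. The four lowest eigenvalues of $S=n^2(L_\Gamma\wedge\Lambda)$ tend to the distinct values

$$0,\qquad \pi^2/\alpha^2,\qquad\pi^2,\qquad\pi^2\min\{4\alpha^{-2},\,1+\alpha^{-2},\,(1-\varepsilon)^{-3}\}.$$

Insertions only increase the Laplacian form, so Lemma 4 gives $n^2L_G\succeq S-o(1)I$. Next apply Lemma 2 to the vectors of norm $n$ in $\operatorname{span}(\varphi_1,\varphi_2,\varphi_3)$. The map $u\mapsto\tilde u$ is linear, so min–max gives $n^2\lambda_k(G)\le\lambda_k(S)+o(1)$ for $k\le3$. Lemma 1 now proves that the eigenvectors converge.

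For fixed $\eta>0$, only $o(N)$ pixels have $|\psi_k-\varphi_k|>\eta/\sqrt N$. Only $O(\sqrt\eta+1/n)N$ pixels have $\varphi_k$ within $\eta/\sqrt N$ of a given threshold. Letting $\eta\to0$ proves the claim about crops. ∎

### B.4 Proof of Theorem 1(ii)

Let $s=\lfloor(1+\varepsilon)m^*/3\rfloor$. The room is $[1,s]^2$ and the corridor is $\{(i,1):s<i\le2s\}$. Delete every edge leaving their union, except the edge to $v_0=(2s+1,1)$. This takes $3s-1$ deletions. Let $B$ be the subgraph on the remaining pixels. Its rows and columns are paths that retain a fraction $1-o(1)$ of their length.

**Eigenvalues.** Let $\rho$ equal 1 on the room, decrease linearly along the corridor, and vanish on $B$. Its Rayleigh quotient is at most $s^{-3}$. The vectors $\varphi_1,\varphi_2,\rho/\|\rho\|$ have mutual inner products $o(1)$. Their energy cross terms are $o(n^{-2})$, because $\varphi_2$ has energy $o(n^{-2})$ along the corridor. By min–max and Lemma 4, for some $\eta>0$,

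$$\eta\le n^2\lambda_2(G)\le n^2\lambda_3(G)\le\pi^2-\eta.\tag{7}$$

Let $\psi$ be $\psi_2$ or $\psi_3$, with eigenvalue $\lambda$. If $\psi$ vanished on $B$, the eigenvalue equation would force it to vanish along the corridor and at $(s,1)$. It would then be an eigenvector of the room with $0<\lambda=o(s^{-2})$, which is impossible. Rescale so that $\|\psi|_B\|=n$.

**Tails on $B$.** We have $L_B\psi=\lambda\psi+\sigma\mathbf 1_{v_0}$ on $B$, for some scalar $\sigma$. Summing over $B$ shows $\sigma=O(1)$. For $T\ge1$, let $f$ be $\psi|_B$ clipped to $[-T,T]$. Then $\mathcal E_B(f)\le\langle f,L_B\psi\rangle=O(T)$.

On each line of $B$, $\max f^2\le\frac2n\sum f^2+\sum|d(f^2)|$. By Cauchy–Schwarz, these maxima sum to $O(n\sqrt T)$ over rows, and likewise over columns. Bounding $f^4$ by the product of its row and column maxima gives $\sum f^4=O(n^2T)$. Hence $O(n^2/T^3)$ pixels of $B$ have $|\psi|>T$. Summing dyadically,

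$$\sum_{v\in B:\,|\psi(v)|>T}\psi(v)^2=O(n^2/T).\tag{8}$$

**Contradiction.** Suppose that, along a subsequence, all superlevel sets of $\psi$ are within $o(N)$ pixels of unions of rows. Substitute those unions into $f=-T+\int_{-T}^T\mathbf 1_{\{\psi>t\}}dt$, and let $T\to\infty$ slowly. By (8), we obtain $y\in\mathbb R^n$ with $\|(\psi-\mathbf 1\otimes y)|_B\|=o(n)$. In particular, $a\|y\|^2=(1+o(1))n^2$.

By (7), $z=(L_n-\lambda)^{-1}y$ has norm $O(n^2\|y\|)$. Let $\chi\in\mathbb R^a$ sample a fixed smooth, nonnegative, nonzero bump supported in $(1/2,1)$ at the points $i/a$. Then $\|L_a\chi\|_\infty=O(n^{-2})$, and

$$\xi=(L_G-\lambda)(\chi\otimes z)=\chi\otimes y+(L_a\chi)\otimes z$$

is supported on $B$ and has norm $O(n)$. It is orthogonal to $\psi$, so $\langle\mathbf 1\otimes y,\xi\rangle=o(n^2)$. But $L_a\chi$ sums to zero, so this inner product equals $\|y\|^2\sum_i\chi(i)\asymp n^2$. This is a contradiction. ∎

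## C Proofs for insertions

### C.1 The effective weight of an inserted edge

Put $A=L_\Gamma+n^{-2}I$ and $z_{xy}=\mathbf 1_x-\mathbf 1_y$. Call a pair $(x,y)$ *good* if its pixels are at distance at least $n\ell^{-1/4}$ from each other and from the border.

**Lemma 5.** *Uniformly over good pairs, $\langle z_{xy},A^{-1}z_{xy}\rangle=(1+o(1))\ell/\pi$.*

**Proof.** For the lower bound, take $u=\beta_x-\beta_y$. Then $\langle z_{xy},u\rangle=2$, and (2) gives $\langle u,Au\rangle\le(4\pi+o(1))/\ell$. Apply Cauchy–Schwarz.

For the upper bound, $A^{-1}$ has nonnegative entries, so it suffices to show $A^{-1}(x,x)\le\ell/(2\pi)+o(\ell)$. Let $x=(i,j)$ and $\theta=\pi(i-1/2)/a$. For $k\ge1$, $e_k(i)^2=(1+\cos2k\theta)/a$. Partial sums of $\cos 2k\theta$ have size at most $1/\sin\theta=O(\ell^{1/4})$. By Abel summation, every nonnegative decreasing sequence satisfies

$$\sum_ke_k(i)^2w_k\le\frac1a\Big(\sum_kw_k+O(\ell^{1/4})w_0\Big).$$

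Apply this in both indices to $w_{kl}=(\lambda_{kl}+n^{-2})^{-1}$. The terms with $k=0$ or $l=0$ sum to $O(n^2)$, and the others are dominated by an integral. Thus

$$A^{-1}(x,x)\le\frac1{\pi^2}\int_0^\pi\!\!\int_0^\pi\frac{ds\,dt}{4-2\cos s-2\cos t+n^{-2}}+O(\ell^{1/2})=\frac{\ell}{2\pi}+O(\ell^{1/2}).\qquad∎$$

The next lemma says that, at low frequencies, each randomly inserted edge acts with weight $\pi/\ell$.

**Lemma 6.** *Fix $c>0$. Let $(x,y)$ be a random pair of pixels whose marginals give each pixel probability $O(1/N)$, and suppose $\Pr(|x-y|<n\ell^{-1/4})=O(\ell^{-1/4})$. Put $J=\mathbb E\,z_{xy}z_{xy}^\top$ and $\bar L=L_\Gamma+\pi cJ$. For large $n$, there is a matching of $\lfloor c\ell\rfloor$ pairs from the support whose insertion gives*

$$\big\|(n^2L_G+I)^{-1}-(n^2\bar L+I)^{-1}\big\|=o(1).$$

**Proof.** A pair is good with probability $1-O(\ell^{-1/4})$. Sample $m=\lfloor c\ell\rfloor$ independent pairs conditioned to be good, with vectors $z_1,\dots,z_m$, and let $J'=\mathbb Ez_1z_1^\top$. With probability $1-o(1)$, they form a matching of non-grid edges. The marginal bounds give $\|J\|,\|J'\|=O(n^{-2})$.

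Let $K=\ell^{1/8}$, and let $\Pi$ project onto the modes with $n^2\lambda_{kl}\le K$. It has rank $O(K)$, so $n^2\|\Pi z_{xy}\|^2=O(K)$ for every pair. Let $Z$ have columns $nz_e/\sqrt m$. Set $Z_0=\Pi Z$, $Z_1=Z-Z_0$ and $M=n^2A\succeq I$. We claim that, in operator norm and in probability,

$$Z_0Z_0^\top=n^2\Pi J\Pi+o(1),\qquad Z_1^\top M^{-1}Z_1=(\pi c)^{-1}I+o(1).\tag{9}$$

For the first estimate, conditioning changes the mean by $O(K\ell^{-1/4})$. The expected squared Frobenius norm of the sampling error is $O(K^2/m)$.

The entries in the second estimate are $m^{-1}z_e^\top A^{-1}(I-\Pi)z_{e'}$. By Lemma 5, each diagonal entry is $(\ell/\pi+o(\ell)-O(K))/m$. For $e\ne e'$, independence gives

$$\mathbb E\big(z_e^\top A^{-1}(I-\Pi)z_{e'}\big)^2\le\|J'\|^2\|A^{-1}(I-\Pi)\|_F^2=O\Big(\sum_{n^2\lambda_{kl}>K}(n^2\lambda_{kl})^{-2}\Big)=O(1/K).$$

So the off-diagonal part has expected squared Frobenius norm $O(1/K)$. This proves (9). Fix a matching that satisfies it.

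Then $\|Z_0\|=O(1)$ and $\|M^{-1}Z_1\|^2\le\|Z_1^\top M^{-1}Z_1\|/K=o(1)$. Since $n^2L_G+I=M+mZZ^\top$, two uses of the Woodbury identity give

$$\begin{aligned}(n^2L_G+I)^{-1}&=M^{-1}-M^{-1}Z\big(m^{-1}I+Z^\top M^{-1}Z\big)^{-1}Z^\top M^{-1}\\&=M^{-1}-M^{-1}Z_0\big((\pi c)^{-1}I+Z_0^\top M^{-1}Z_0\big)^{-1}Z_0^\top M^{-1}+o(1)\\&=(M+\pi c\,n^2\Pi J\Pi)^{-1}+o(1).\end{aligned}$$

It remains to replace $\Pi J\Pi$ by $J$. Either resulting inverse $X$ satisfies $0\preceq X\preceq M^{-1}$, so $\|(I-\Pi)X\|\le K^{-1/2}$. Since $J-\Pi J\Pi=(I-\Pi)J+\Pi J(I-\Pi)$, the resolvent identity bounds the difference of the two inverses by $O(K^{-1/2})$. ∎

### C.2 Proof of Theorem 2

**(i)** By $L^2$ approximation and Gram–Schmidt, we may take $f,g$ to be finite combinations of the functions $\cos(\pi ks)\cos(\pi lt)$. Riemann integrability transfers the approximation error to the sampled vectors. For large $n$, the vectors $\varphi_1,f_n,g_n$ are then exactly orthonormal, and the form $NL_\Gamma$ is bounded on their span.

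Choose $\gamma\in(0,1/4]$ with $\gamma(2\|f\|_\infty^2+\|g\|_\infty^2)\le1$. Draw $(x,y)$ with probability

$$N^{-2}+N^{-1}\big(2\gamma f_n(x)f_n(y)+\gamma g_n(x)g_n(y)\big).$$

These probabilities lie in $[0,2N^{-2}]$ and have uniform marginals, so Lemma 6 applies. Here $J=2S/N$, where

$$S=I-\varphi_1\varphi_1^\top-2\gamma f_nf_n^\top-\gamma g_ng_n^\top$$

has lowest eigenvalues $0,\ 1-2\gamma,\ 1-\gamma,\ 1$. Thus $\bar L=(2\pi c/N)S'$, with $S'=S+NL_\Gamma/(2\pi c)$.

We have $S'\succeq S$, and min–max gives $\lambda_k(S')\le\lambda_k(S)+O(1/c)$ for $k\le3$. Fix $c$ large. By Lemma 1, the second and third eigenvectors of $\bar L$ are as close as we wish to $f_n$ and $g_n$. The corresponding eigenvalues of $(n^2\bar L+I)^{-1}$ are isolated by gaps bounded below independently of $n$. Lemma 6, with Lemma 1 applied to the negated resolvents, transfers the conclusion to $L_G$.

**(ii)** Let $D$ have area $\theta$. Using vertical cuts, split its complement into Jordan measurable sets of areas $3/5-\theta$, $3/5-\theta$ and $\theta-1/5$. Define $\sqrt{2/5}\,(f,g)$ to be:

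- $(0,0)$ on $D$;
- $(\pm1,0)$ on equal halves of the first set;
- $(0,\pm1)$ on equal halves of the second set;
- $(\pm1,\pm1)$ on equal quarters of the third set.

Then $1,f,g$ are orthonormal. Each of $f,g$ is negative on area $1/5$ and positive on area $1/5$.

Apply (i) with accuracy $\eta$. Outside $O(\eta^2N)$ pixels, $\sqrt N\psi_2$ and $\sqrt N\psi_3$ are within $1/2$ of $f$ and $g$. So their middle-60% sets differ from $\{f=0\}$ and $\{g=0\}$ in $O(\eta^2N)+o(N)$ pixels. These zero sets intersect in $D$. Take $\eta$ small. ∎

### C.3 Proof of Theorem 3

We treat both parts together. A *line* means a row in part (i) and a column in part (ii). Lines have $(p+o(1))n$ pixels, and there are $(w+o(1))n$ of them, where

$$(p,w,\omega)=(\alpha,1,\pi)\ \text{ in (i)},\qquad(p,w,\omega)=(1,\alpha,2\pi/\alpha)\ \text{ in (ii)}.$$

In both cases $\pi/p<\omega<2\pi/p$. Set

$$r^*=\tfrac12(p-\pi/\omega),\qquad c^*=\omega^2wr^*/(2\pi).$$

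Then $c^*=c_1$ in (i) and $c^*=c_2$ in (ii). Let $\mathcal X$ be the space of vectors that are constant on each line.

**Below the threshold.** Let $c<c^*$. Define $u$ on $[0,p]$ to be 1 on $[0,r^*]$, to be $-1$ on $[p-r^*,p]$, and to be $\cos\omega(t-r^*)$ in between. Sample it symmetrically along each line. Then $u\perp\mathcal X$, $|u|\le1$, and

$$\mathcal E_\Gamma(u)\to\frac{\pi\omega w}{2},\qquad\frac{\|u\|^2}{n^2}\to w\Big(\frac{\pi}{2\omega}+2r^*\Big).$$

The first limit plus $4\pi c^*$ equals $\omega^2$ times the second. So Lemma 2 gives $\eta>0$ such that, for every admissible edit and large $n$,

$$n^2\mathcal E_G(\tilde u)/\|\tilde u\|^2\le\omega^2-\eta.\tag{10}$$

Since $m_-=o(n^{2/3})$, Lemma 4 applies with $\kappa$ small enough that $n^2\Lambda>\omega^2$.

In (i), $\tilde u$ has mean $o(1)$, so (10) gives $n^2\lambda_2(G)\le\pi^2-\eta+o(1)$. Lemma 4 gives $n^2\lambda_2(G)\ge\pi^2(1-\langle\psi_2,\varphi_2\rangle^2)-o(1)$. Hence $\langle\psi_2,\varphi_2\rangle^2\ge\eta/\pi^2-o(1)$.

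In (ii), suppose that $\psi_2$ and $\psi_3$ are both within $o(1)$ of $\mathcal X$ along a subsequence. Then $\tilde u/\|\tilde u\|$ is asymptotically orthogonal to $\psi_1,\psi_2,\psi_3$, and (10) gives $n^2\lambda_3(G)\le\omega^2-\eta+o(1)$.

On the other hand, the span of $\psi_2,\psi_3$ contains a unit vector orthogonal to $\varphi_1$ and $\varphi_2$. It is within $o(1)$ of $\mathcal X\cap\{\varphi_1,\varphi_2\}^\perp$, on which $n^2(L_\Gamma\wedge\Lambda)\succeq(\omega^2-o(1))I$. Lemma 4 then gives $n^2\lambda_3(G)\ge\omega^2-o(1)$, a contradiction.

**Above the threshold.** Let $c>c^*$. Choose $r\in(r^*,p/2)$ with $2\pi c/(wr)>\omega^2$. Pick a uniform line and a uniform pixel among its first $\lfloor rn\rfloor$. Pair this pixel with its mirror image on the same line. Lemma 6 applies to this law.

Every such pair lies within a line. So $L_G$ and $\bar L$ both act as $L_\Gamma$ on $\mathcal X$, and both preserve $\mathcal X^\perp$.

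To bound $\bar L$ from below on $\mathcal X^\perp$, drop the edges between lines. The form on each line splits into even and odd parts under reflection.

- An even vector of mean zero has Rayleigh quotient at least $(4\pi^2/p^2-o(1))/n^2$.
- For an odd vector, also drop the two edges that join the end segments to the middle. On the ends, $\pi cJ$ contributes $(2\pi c/(wr)+o(1))/n^2$ times the squared norm there. On the middle, the vector has mean zero, so the path contributes at least $(\pi^2/(p-2r)^2-o(1))/n^2$ times the squared norm there.

All three constants exceed $\omega^2$. By Lemma 6, the spectrum of $n^2L_G$ on $\mathcal X^\perp$ therefore lies above $\omega^2+\eta$, for some $\eta>0$ and all large $n$.

On $\mathcal X$, the eigenvectors are those of the path perpendicular to the lines. In (i), the second eigenvalue of $n^2L_G$ on $\mathcal X$ tends to $\omega^2$, so $\psi_2=\pm\varphi_3$. In (ii), the third tends to $\omega^2$, so $\psi_2$ and $\psi_3$ are column functions. ∎
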